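\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Decreasing failure rate and log-convexity of busy periods in on-off fluid queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fluid queue fed by finitely many on-off sources with exponential silence periods, where every active source transmits at least at the output rate. Its busy periods are known to have decreasing failure rate (DFR) when the activity densities are completely monotone. We prove that it is enough for the activity periods to be DFR, and that this is also necessary if the conclusion is to hold at all stable traffic intensities. The same is true for log-convexity of the densities. For identical sources we prove in addition that Hankel positivity of each finite order passes from the activity density to the busy period density. The results include the $M|G|1$ queue.
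\end{abstract}

\section{Introduction}

A fluid queue describes a buffer that fills and drains continuously, at a speed set by a random environment. The length of a congestion episode in such a system is its busy period. The law of the busy period is usually known only through an implicit equation for its Laplace transform, so it is useful to know which qualitative properties it inherits from the input.

We work with the \emph{on-off} model. There are $N$ independent sources, each alternating between independent silence and activity periods. The silence periods of source $i$ are exponential with parameter $\lambda_i>0$. Its activity periods have a distribution $A_i$ on $(0,\infty)$ with finite mean $\mu_i$, and during them it transmits at rate $r_i$. The buffer is infinite and has output rate $1$. If $Z(t)$ is the total rate of the sources active at time $t$, the buffer content satisfies
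\[
\frac{dQ(t)}{dt}=\begin{cases}Z(t)-1,& Q(t)>0,\\ (Z(t)-1)_+,& Q(t)=0.\end{cases}
\]
Our standing assumptions are
\begin{equation}\label{stab}
r_i\ge1\quad(i=1,\dots,N),\qquad \sum_{i=1}^N r_i\,\frac{\lambda_i\mu_i}{1+\lambda_i\mu_i}<1 .
\end{equation}
The system is idle when the buffer is empty and all sources are silent. We write $P_i$ for the length of a busy period that begins when source $i$ becomes active in an idle system.

Our aim is to determine when the $P_i$ have \emph{decreasing failure rate} (DFR), that is, a log-convex tail. A function $f$ is \emph{completely monotone} if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. For distributions on $(0,\infty)$,
\[
\text{completely monotone density}\ \Longrightarrow\ \text{log-convex density}\ \Longrightarrow\ \text{DFR}.
\]
Neither implication can be reversed: consider a density proportional to $\max(e^{-2x},e^{-1-x})$, and a failure rate that is a decreasing step function. Palmowski \cite{Palmowski} proved that if the activity densities are completely monotone, then so are the densities of the $P_i$, and deduced that the $P_i$ are DFR.

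Theorem \ref{main} removes complete monotonicity from this DFR result. If all $A_j$ are DFR, then all $P_i$ are DFR. If all $A_j$ have log-convex densities, then so do all $P_i$. In both statements the hypothesis is necessary for the conclusion to hold at all intensities allowed by \eqref{stab}.

Theorem \ref{hankel} concerns a strictly decreasing sequence of classes $\mathcal H_2\supset\mathcal H_3\supset\cdots$, defined by positivity of Hankel matrices. The densities in $\mathcal H_2$ are the log-convex ones, and those in every $\mathcal H_n$ are the completely monotone ones. For identical sources we show that each class is inherited by the busy period. For such sources the theorem of \cite{Palmowski} is thus the case $n=\infty$.

As in \cite{Palmowski}, we start from the equations of Boxma and Dumas \cite{BD} and solve them by iteration. This reduces Theorem \ref{main} to a statement about a subordinator observed at an independent time. The argument of \cite{Palmowski}, which follows Keilson \cite{Keilson}, locates the poles of rational transforms and so is tied to mixtures of exponentials. We use a maximum principle instead. We embed the unknown tail in a function of two variables and prove that this function is log-convex in all directions with nonnegative coordinates at once.

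Complete monotonicity of single server busy periods goes back to \cite{Keilson}, and \cite[Prop.~1]{BKKK} gives a version for one-sided L\'evy processes. For the two larger classes, the closest results we know concern geometric compounding. It preserves log-convexity by de Bruijn and Erd\H{o}s \cite{dBE}, and the DFR property by Shanthikumar \cite{Shanthikumar}; see also Yu \cite{Yu}. These results correspond to an exponential observation time in Lemma \ref{comp} below. Arguing at the first point where an inequality fails is also the method of \cite{Yu}, for the renewal equation in one variable. It is shown in \cite{Shanthikumar} that the \emph{number of customers} served in an $M|G|1$ busy period is DFR when service times have increasing failure rate. We are not aware of earlier versions of our results for the \emph{duration} of the busy period, even in the $M|G|1$ queue.

\section{Main results}

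\subsection{Busy period}

Let $\alpha_i$ and $\pi_i$ be the Laplace transforms of the laws $A_i$ and of $P_i$. For functions on $[0,\infty)$ we write $\hat f(\theta)=\int_0^\infty e^{-\theta t}f(t)\,dt$ and $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$.

\begin{Theorem}\label{main}
Assume \eqref{stab}.
\begin{enumerate}
\item[(i)] If $A_1,\dots,A_N$ are DFR, then $P_1,\dots,P_N$ are DFR.
\item[(ii)] If $A_1,\dots,A_N$ have log-convex densities, then so do $P_1,\dots,P_N$.
\item[(iii)] Fix all $A_j$ and $r_j$. If $P_i$ is DFR (respectively, has a log-convex density) along some sequence of intensity vectors $(\lambda_1,\dots,\lambda_N)$ tending to $0$, then $A_i$ is DFR (respectively, has a log-convex density).
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{mg1}
The busy period of a stable $M|G|1$ queue is DFR if the service time is DFR. It has a log-convex density if the service time has one.
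\end{Corollary}

The proofs rest on two lemmas. Call a function $f$ \emph{regular} if
\[
f\in C^\infty[0,\infty),\qquad f>0,\qquad f'<0,\qquad (\log f)''>0 .
\]
A regular function is convex, so $f$ and $f'$ are bounded. Given a regular $f$, a constant $\kappa\ge0$ and bounded smooth functions $F,\nu\ge0$ on $[0,\infty)$, consider for $x,t\ge0$ the equation
\begin{equation}\label{pde}
u_t-u_x+\kappa u=w,\qquad w(x,t)=F(t)f(x)+\int_0^t\nu(t-s)u(x,s)\,ds,\qquad u(x,0)=f(x).
\end{equation}
Integration along the lines $x+t=\text{const}$ turns it into the Volterra equation
\[
u(x,t)=e^{-\kappa t}f(x+t)+\int_0^te^{-\kappa(t-s)}w(x+t-s,s)\,ds .
\]
On each triangle $\Delta_R=\{x,t\ge0:\ x+t\le R\}$, Picard iteration gives a unique continuous solution. It is positive, and it depends continuously on $(\kappa,F,\nu)$ in the uniform norms. Differentiating the iterates shows that $\partial_x^ju$ is the solution with $f^{(j)}$ in place of $f$. Equation \eqref{pde} then supplies the derivatives in $t$, so $u$ is smooth on the closed quadrant.

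Gronwall's inequality gives $|u|+|u_x|\le Ce^{Ct}$ uniformly in $x$. For large $\theta$, the transform $\hat u(x,\theta)$ in $t$ is therefore bounded in $x$ and satisfies
$(\theta+\kappa-\hat\nu)\hat u-\hat u_x=(1+\hat F)f$.
This equation has only one bounded solution, and we obtain
\begin{equation}\label{lt}
\hat u(0,\theta)=\bigl(1+\hat F(\theta)\bigr)\,\hat f\bigl(\theta+\kappa-\hat\nu(\theta)\bigr).
\end{equation}

For a vector $e=(\xi,\eta)$, a subscript $e$ denotes the derivative $\xi\partial_x+\eta\partial_t$.

\begin{Lemma}\label{max}
Let $f$ and $H$ be regular, put $h=-H'$, and let $u$ solve \eqref{pde} with $(\kappa,F,\nu)=(H(0),H,h)$. Then $(\log u)_{ee}>0$ on $[0,\infty)^2$ for every nonzero $e\in[0,\infty)^2$.
\end{Lemma}

\begin{proof}
Put $U=\log u$. At $t=0$ we have $w=H(0)f$ and $w_t=(H'(0)+h(0))f=0$. Hence $u_t=f'$, $u_{xt}=f''$ and $u_{tt}=f''-H(0)f'$ there, and
\[
U_{ee}(x,0)=(\xi+\eta)^2(\log f)''(x)-\eta^2H(0)\frac{f'(x)}{f(x)}>0 .
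\]

\emph{The first point of failure.} Suppose the assertion fails in some $\Delta_R$. The triples $(x,t,e)$ with $(x,t)\in\Delta_R$, $e\ge0$, $\xi+\eta=1$ and $U_{ee}(x,t)\le0$ form a compact set. Choose one, $(x_0,t_0,e)$, with $t_0$ minimal. Then $t_0>0$. By continuity, at $(x_0,t_0)$ we have $U_{e'e'}\ge0$ for all $e'\ge0$, and $U_{ee}=0$. For small $\varepsilon>0$ the point $(x_0+\varepsilon,t_0-\varepsilon)$ lies in $\Delta_R$, so $U_{ee}$ is positive there. Thus
\begin{equation}\label{touch}
(U_t-U_x)_{ee}(x_0,t_0)\le0 .
\end{equation}

Choose real $\sigma,\tau$ so that the gradient of $v=e^{\sigma x+\tau t}u$ vanishes at $(x_0,t_0)$. Put
\[
G(t)=e^{\tau t}H(t),\qquad g(t)=e^{\tau t}h(t)=\tau G(t)-G'(t),\qquad W=e^{\sigma x+\tau t}w .
\]
Then, for a constant $C$,
\begin{equation}\label{W}
W=v_t-v_x+Cv\qquad\text{and}\qquad W(x,t)=G(t)v(x,0)+\int_0^tg(t-s)v(x,s)\,ds .
\end{equation}
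The functions $\log v$ and $U$ have the same Hessian. So for every nonzero $e'\ge0$ we have $v_{e'e'}(x_0,s)>0$ when $s<t_0$, and $v_{e'e'}(x_0,t_0)\ge0$. Also $v_e=v_{ee}=0$ at $(x_0,t_0)$. Since $W/v$ differs from $U_t-U_x$ by a constant, \eqref{touch} says that
\begin{equation}\label{neg}
W_{ee}(x_0,t_0)\le0 .
\end{equation}
We shall contradict this. If $e=(1,0)$, the second formula in \eqref{W} gives $W_{ee}(x_0,t_0)>0$ at once. Otherwise we rescale $e$ so that $e=(\xi,1)$ with $\xi\ge0$.

\emph{A formula for $W_{ee}$.} Differentiating the second formula in \eqref{W} and using $G'+g=\tau G$, we get
\begin{align}
W_t(x,t)&=\tau G(t)v(x,0)+\int_0^tg(t-s)v_t(x,s)\,ds,\label{Wt}\\
W_{tt}(x,t)&=\tau G'(t)v(x,0)+g(t)v_t(x,0)+\int_0^tg(t-s)v_{tt}(x,s)\,ds .\notag
\end{align}
From now on derivatives of $W$ are evaluated at $(x_0,t_0)$. The function $v$ and its derivatives are evaluated at $(x_0,s)$ and written as functions of $s$. Put
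\[
\rho=\frac{g(t_0)}{G(t_0)}>0,\qquad \gamma=\frac{G'(t_0)}{G(t_0)}=\tau-\rho,\qquad z(s)=2\xi v_x(s)+v_t(s).
\]
Then $z(t_0)=0$ and $z'=v_{ee}-\xi^2v_{xx}$, and the formulas above give
\begin{equation}\label{Wee}
W_{ee}=G(t_0)\bigl[\xi^2v_{xx}+2\xi\gamma v_x+\tau\gamma v+\rho z\bigr](0)+\int_0^{t_0}g(t_0-s)v_{ee}(s)\,ds .
\end{equation}
As $H$ is regular, $G$ is log-convex and $g/G=h/H$ is strictly decreasing.

\emph{The case $\gamma\ge0$.} For $0<s\le t_0$ we have
\[
g(t_0-s)>\rho\,G(t_0-s)\ge\rho\,G(t_0)e^{-\gamma s}.
\]
The function $V=\xi^2v_{xx}+2\xi\gamma v_x+\gamma^2v$ is nonnegative on $[0,t_0]$, because $v_x^2\le vv_{xx}$ there. The bracket in \eqref{Wee} equals $V+\rho(z+\gamma v)$, and
\[
e^{-\gamma s}v_{ee}=e^{-\gamma s}V+\frac{d}{ds}\bigl[e^{-\gamma s}(z+\gamma v)\bigr].
\]
Since $v_{ee}>0$ on $[0,t_0)$, it follows that
\[
\frac{W_{ee}}{G(t_0)}>V(0)+\rho\int_0^{t_0}e^{-\gamma s}V(s)\,ds+\rho\gamma e^{-\gamma t_0}v(t_0)\ge0 .
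\]
This contradicts \eqref{neg}.

\emph{The case $\gamma<0$.} We compute $B=2\xi W_x+W_t$ in two ways. By the first formula in \eqref{W}, with all terms taken at $s=t_0$,
\[
B=2\xi(v_{xt}-v_{xx})+v_{tt}-v_{xt}=v_{ee}-(\xi^2+\xi)v_{xx}-(\xi v_{xx}+v_{xt}).
\]
The polynomial $y\mapsto y^2v_{xx}+2yv_{xt}+v_{tt}$ is nonnegative on $[0,\infty)$ and vanishes at $y=\xi$. Its derivative at $\xi$ is therefore nonnegative, that is, $\xi v_{xx}+v_{xt}\ge0$. Hence $B\le0$.

On the other hand, by \eqref{W} and \eqref{Wt},
\[
B=G(t_0)[2\xi v_x+\tau v](0)+\int_0^{t_0}g(t_0-s)z(s)\,ds .
\]
Define the positive function $\Gamma(s)=g(t_0)-\gamma\int_{t_0-s}^{t_0}g(y)\,dy$. We subtract $\gamma B$ from \eqref{Wee} and integrate by parts, using $z(t_0)=0$:
\begin{align}
W_{ee}-\gamma B&=G(t_0)\xi^2v_{xx}(0)+\Gamma(0)z(0)+\int_0^{t_0}\bigl[g(t_0-s)v_{ee}(s)+\Gamma'(s)z(s)\bigr]ds\notag\\
&=G(t_0)\xi^2v_{xx}(0)+\int_0^{t_0}\Bigl[\bigl(g(t_0-s)-\Gamma(s)\bigr)v_{ee}(s)+\Gamma(s)\xi^2v_{xx}(s)\Bigr]ds .\label{final}
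\end{align}
Let $y=t_0-s<t_0$ and $\rho_y=g(y)/G(y)$, so that $\rho_y>\rho$. On $[y,t_0]$ we have $g\le\rho_yG$ and $G'\le\gamma G$, and hence $-\gamma g\le-\rho_yG'$. Consequently
\[
\Gamma(s)\le\rho\,G(t_0)+\rho_y\bigl(G(y)-G(t_0)\bigr)<g(y)=g(t_0-s).
\]
So \eqref{final} is strictly positive, and $W_{ee}>\gamma B\ge0$. This again contradicts \eqref{neg}.
\end{proof}

In what follows we allow an atom at zero, and we count the zero function as log-convex. Let $\mathcal D$ be the class of probability laws on $[0,\infty)$ whose tail is log-convex on $(0,\infty)$. Let $\mathcal L$ be the class of those whose restriction to $(0,\infty)$ has a log-convex density. Recall that sums, mixtures and finite pointwise limits of log-convex functions are log-convex.

Both classes are closed under weak convergence. Indeed, the tails in question are convex and at most $1$. The densities are convex and integrable, hence nonincreasing and at most $1/x$. In either case a subsequence converges locally uniformly on $(0,\infty)$, and its limit is the tail, or the density, of the limit law.

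\begin{Lemma}\label{comp}
Let $\mathcal C$ be either $\mathcal D$ or $\mathcal L$. If $k,l_1,\dots,l_N$ are Laplace transforms of laws in $\mathcal C$ and $c_1,\dots,c_N\ge0$, then
\[
\beta(\theta)=k\Bigl[\theta+\sum_{j=1}^Nc_j\bigl(1-l_j(\theta)\bigr)\Bigr]
\]
is the Laplace transform of a law in $\mathcal C$.
\end{Lemma}

\begin{proof}
Let $L_j$ be the law with transform $l_j$, and let $\Pi$ be the restriction of $\sum_jc_jL_j$ to $(0,\infty)$. The argument $\phi(\theta)$ of $k$ is the Laplace exponent of a subordinator $S$ with unit drift and finite L\'evy measure $\Pi$. So $\beta$ is the transform of $S(Y)$, where $Y$ is independent of $S$ and has transform $k$. An atom of $Y$ at zero only mixes the law of $S(Y)$ with $\delta_0$, so we assume $Y>0$.

If $\mathcal C=\mathcal D$, let $f$ and $H$ be the tails of $Y$ and $\Pi$. If $\mathcal C=\mathcal L$, let $f$ and $\nu$ be their densities. These functions are log-convex and nonincreasing, and we may assume that they are regular. To see this, fix a smooth probability density $\chi$ supported in $[1,2]$ and replace each such function $\psi$ by
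\[
\psi_\varepsilon(x)=\int\psi(x+\varepsilon y)\chi(y)\,dy+\varepsilon(e^{-x}+e^{-2x}).
\]
This function is smooth on $[0,\infty)$ with negative derivative. The matrix $[\psi_\varepsilon^{(i+j)}]_{i,j=0}^1$ is the sum of a positive semidefinite and a positive definite matrix, so $\psi_\varepsilon$ is regular. Moreover $\psi_\varepsilon\to\psi$ on $(0,\infty)$ and $\psi_\varepsilon\le\psi+2\varepsilon e^{-x}$. We multiply $f_\varepsilon$ by a constant tending to $1$, to make it the tail or the density of a law on $(0,\infty)$. By dominated convergence the corresponding transforms $\beta_\varepsilon$ converge to $\beta$. Since $\mathcal C$ is weakly closed, the reduction is justified.

Let $\mathcal C=\mathcal D$, and take $u$ from Lemma \ref{max}. Here $\theta+H(0)-\hat h(\theta)=\theta(1+\hat H(\theta))=\phi(\theta)$ and $\hat f(\phi)=(1-k(\phi))/\phi$. So \eqref{lt} gives $\hat u(0,\theta)=(1-\beta(\theta))/\theta$. Thus $u(0,t)=\mathbb P(S(Y)>t)$, which is log-convex by Lemma \ref{max} with $e=(0,1)$.

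Let $\mathcal C=\mathcal L$. Put $c=\int_0^\infty\nu$, and let $p$ solve \eqref{pde} with initial function $f$ and coefficients $(c,0,\nu)$. By \eqref{lt}, $p(0,\cdot)$ is the density of $S(Y)$. For $M>0$ let $u_M$ be the solution in Lemma \ref{max} for the regular functions
\[
f_M(x)=e^{-(M+c)x}f(x),\qquad H_M(t)=M^{-1}e^{-Mt}\nu(t).
\]
Then $p_M=e^{(M+c)x+Mt}u_M$ is log-convex in $t$. Substitution shows that $p_M$ solves \eqref{pde} with initial function $f$ and coefficients
\[
\bigl(c+\nu(0)/M,\ \ \nu/M,\ \ \nu-\nu'/M\bigr).
\]
Hence $p_M\to p$ locally uniformly as $M\to\infty$, and $p(0,\cdot)$ is log-convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use the following result of Boxma and Dumas \cite{BD}; see also \cite[eq.~(1)]{Palmowski}. Under \eqref{stab} the busy periods are finite, and for $\theta>0$ the vector $(\pi_i(\theta))_{i\le N}$ is the unique solution in $[0,1]^N$ of
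\begin{equation}\label{BD}
\pi_i=\alpha_i\Bigl[r_i\theta+\lambda_i(r_i-1)(1-\pi_i)+r_i\sum_{j\ne i}\lambda_j(1-\pi_j)\Bigr],\qquad i=1,\dots,N .
\end{equation}
Put $k_i(\theta)=\alpha_i(r_i\theta)$, $c_{ii}=\lambda_i(1-1/r_i)\ge0$, and $c_{ij}=\lambda_j$ for $j\neq i$. Following \cite{Palmowski}, define
\[
\pi_{i,0}(\theta)=1,\qquad \pi_{i,m+1}(\theta)=k_i\Bigl[\theta+\sum_{j}c_{ij}\bigl(1-\pi_{j,m}(\theta)\bigr)\Bigr].
\]
These are the iterates of the right side of \eqref{BD}, which is a continuous order-preserving map of $[0,1]^N$ into itself. They decrease to a fixed point, so $\pi_{i,m}(\theta)\to\pi_i(\theta)$.

Take $\mathcal C=\mathcal D$ for (i) and $\mathcal C=\mathcal L$ for (ii). The class $\mathcal C$ contains $\delta_0$ and is invariant under scaling. By Lemma \ref{comp} and induction, every $\pi_{i,m}$ is the transform of a law in $\mathcal C$. Since $\mathcal C$ is weakly closed, it contains the law of $P_i$. This law has no atom at zero, because $P_i$ contains a whole activity period. This proves (i) and (ii).

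As all $\lambda_j\to0$, equation \eqref{BD} gives $\pi_i(\theta)\to\alpha_i(r_i\theta)$. So the law of $P_i/r_i$ converges weakly to $A_i$, and (iii) follows because $\mathcal D$ and $\mathcal L$ are closed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mg1}]
In a stable $M|G|1$ queue with arrival rate $\Lambda$ and service time transform $k$, the busy period transform is the unique solution in $[0,1]$ of
\begin{equation}\label{KT}
\pi=k[\theta+\Lambda(1-\pi)];
\end{equation}
see \cite{Takacs}. This is \eqref{BD} with $N=1$, $r_1=2$, $\lambda_1=2\Lambda$ and $\alpha_1(\theta)=k(\theta/2)$. The two stability conditions agree.
\end{proof}

\begin{Remark}
A hypothesis on source $i$ alone does not make $P_i$ DFR. Take $N=2$, $r_1=r_2=\lambda_2=1$ and $\lambda_1=\varepsilon$. Let $A_1$ be exponential with mean $1$ and $A_2$ uniform on $[1,1+\varepsilon]$. As $\varepsilon\to0$, \eqref{BD} gives $\pi_1(\theta)\to1/(2+\theta-e^{-\theta})$. On $(0,2)$ the limit law has density $e^{-2t}+(t-1)_+e^{-2(t-1)}$, which increases just after $t=1$. So the limit is not in $\mathcal D$, and $P_1$ is not DFR for small $\varepsilon$. In particular, the hypothesis of \cite[Thm.~1]{Palmowski} has to be read as applying to all sources.
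\end{Remark}

\begin{Remark}
The condition $r_i\ge1$ cannot be dropped, even in the Anick--Mitra--Sondhi model \cite{AMS}. Take three sources with rate $r\in(1/3,1/2)$ and with exponential silence and activity periods of mean $1$. An interval on which $Q>0$ starts with all sources active; let $P$ be its length. If one source switches off at time $s$ and no other switch intervenes, then $P=sr/(1-2r)$. Hence $\mathbb P(P\le t)=3t(1-2r)/r+O(t^2)$ as $t\to0$. A DFR distribution function is concave, so DFR would force $\mathbb P(P\le2)\le6(1-2r)/r$. But $P\le2$ whenever all sources are silent throughout $[1,2]$, and this event has a positive probability that does not depend on $r$. So $P$ is not DFR for $r$ close to $1/2$.
\end{Remark}

\subsection{Identical sources}

For $n\ge2$ let $\mathcal H_n$ be the class of continuous functions $f$ on $(0,\infty)$ such that the matrix $[f(x_i+x_j)]_{i,j=1}^n$ is positive semidefinite for all $x_1,\dots,x_n>0$. The class $\mathcal H_2$ consists of the log-convex functions. By the Bernstein--Widder theorem \cite[Ch.~VI]{Widder}, a probability density lies in every $\mathcal H_n$ if and only if it is completely monotone. The classes are distinct: by the results of \cite{FH} on entrywise powers, $e^{-x}(1+e^{-x})^{n-3/2}$ lies in $\mathcal H_n$ but not in $\mathcal H_{n+1}$.

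\begin{Theorem}\label{hankel}
Let $n\ge2$. Assume \eqref{stab}, and let all sources have the same intensity $\lambda$, the same rate $r$ and the same activity density $a\in\mathcal H_n$. Then the busy period has a density in $\mathcal H_n$. The same conclusion holds for a stable $M|G|1$ queue whose service density lies in $\mathcal H_n$.
\end{Theorem}

\begin{proof}
By symmetry, \eqref{BD} becomes \eqref{KT} with $k(\theta)=\hat a(r\theta)$ and $\Lambda=\lambda(N-1/r)$, and \eqref{stab} says that this $M|G|1$ queue is stable. So it suffices to treat the $M|G|1$ queue. Let $f\in\mathcal H_n$ be its service density. For a smooth function $\psi$ write $M_d\psi(t)=[\psi^{(i+j)}(t)]_{i,j=0}^d$, and let $D=d/dt$. The quadratic form of $M_d\psi(t)$, evaluated at the coefficient vector of a polynomial $p$, equals $p(D)^2\psi(t)$.

\emph{Smoothing.} Replace $f$ by the probability density proportional to
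\[
\int f(x+\varepsilon y)\chi(y)\,dy+\varepsilon\sum_{j=1}^ne^{-jx},
\]
with $\chi$ as in Lemma \ref{comp}. The first term is smooth on $[0,\infty)$ and lies in $\mathcal H_n$. Taking limits of divided differences shows that its matrix $M_{n-1}$ is positive semidefinite. That of the second term is positive definite. As $\varepsilon\to0$, the transforms and means of these densities converge to those of $f$, by dominated convergence. So the queues are eventually stable, and by uniqueness in \eqref{KT} their busy periods converge in law. Under weak convergence, log-convex densities converge locally uniformly along a subsequence, and such limits preserve $\mathcal H_n$. We may therefore assume that $f\in C^\infty[0,\infty)$ and that $M_{n-1}f(t)$ is positive definite for all $t\ge0$.

\emph{An evolution in the arrival rate.} By the classical formula \cite{Takacs}, the busy period density at arrival rate $s\in[0,\Lambda]$ is $e^{-st}q(s,t)$, where
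\[
q(s,t)=\sum_{m\ge1}\frac{(st)^{m-1}}{m!}f^{*m}(t).
\]
For smooth $\psi_1,\psi_2$ we have
\begin{equation}\label{conv}
(\psi_1*\psi_2)^{(j)}(t)=(\psi_1^{(j)}*\psi_2)(t)+\sum_{i=0}^{j-1}\psi_1^{(i)}(0)\,\psi_2^{(j-1-i)}(t).
\end{equation}
So on a compact interval each fixed derivative of $f^{*m}$ is bounded by $C^m$, and $q$ is smooth. Since $f^{*m}\le f(0)$, both $q$ and $\partial_sq$ grow at most exponentially in $t$. For large $\theta$, equation \eqref{KT} gives $\hat q=\hat f(\theta-s\hat q)$. Differentiating it in $s$ and in $\theta$ yields $\partial_s\hat q=-\hat q\,\partial_\theta\hat q$. Thus
\begin{equation}\label{flow}
\partial_sq=q*(tq),\qquad q(0,\cdot)=f,
\end{equation}
where $tq$ denotes the function $t\mapsto tq(s,t)$.

\emph{Positivity is preserved.} We show by induction on $d=0,\dots,n-1$ that $M_dq(s,t)$, formed with derivatives in $t$, is positive definite for all $s\in[0,\Lambda]$ and $t\ge0$. For $d=0$ this says $q>0$. Suppose the claim holds for $d-1$ but fails for $d$ somewhere in $[0,\Lambda]\times[0,R]$. Choose a point of failure $(s_0,t_0)$ in this rectangle with $s_0$ minimal. Then $s_0>0$, and $M_dq(s_0,t)$ is positive semidefinite on $[0,R]$ and singular at $t_0$.

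By the induction hypothesis a nonzero null vector has nonzero last coordinate. We may thus take it to be the coefficient vector of a monic polynomial $p$ of degree $d$. The quantity $p(D)^2q(s,t_0)$ is positive for $s<s_0$ and zero at $s_0$. Writing $q$ for $q(s_0,\cdot)$, we get from \eqref{flow}
\begin{equation}\label{neg2}
p(D)^2[q*(tq)](t_0)\le0,\qquad\text{while}\qquad p(D)^2q\ge0\ \text{ on }[0,t_0].
\end{equation}

The linear functional $\ell(P)=P(D)q(t_0)$ is positive on squares of nonzero polynomials of degree less than $d$, and $\ell(pP)=0$ when $\deg P\le d$. So $p$ is its $d$th orthogonal polynomial. It has distinct real zeros $\theta_1,\dots,\theta_d$, and Gauss quadrature at these nodes has positive weights and represents $\ell$ up to degree $2d-1$. This means that there is a function
\[
E(t)=\sum_{j=1}^dm_je^{\theta_jt},\qquad m_j>0,
\]
for which $g=q-E$ satisfies $g^{(i)}(t_0)=0$ for $0\le i\le2d-1$.

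We have $p(D)^2g=p(D)^2q\ge0$ on $[0,t_0]$. Hence $\tilde g(y)=g(t_0-y)$ satisfies $\prod_j(D+\theta_j)^2\tilde g\ge0$ with zero initial data. It is therefore the convolution of a nonnegative function with $2d$ exponentials, and so $g\ge0$ on $[0,t_0]$.

Now decompose
\[
q*(tq)=q*(tg)+(tE)*g+E*(tE)
\]
and apply $p(D)^2$ at $t_0$. The derivatives of $g$ and $tg$ of order less than $2d$ vanish at $t_0$, so \eqref{conv} produces no boundary terms for the first two summands. The first contributes $[(p(D)^2q)*(tg)](t_0)\ge0$. The second contributes $0$, because $p(D)^2(tE)=0$. The third summand equals $\frac t2\,E*E$, which is $\frac12\sum_jm_j^2t^2e^{\theta_jt}$ plus a linear combination of the functions $te^{\theta_jt}$. Altogether
\[
p(D)^2[q*(tq)](t_0)\ge\sum_{j=1}^dm_j^2\,p'(\theta_j)^2e^{\theta_jt_0}>0 .
\]
This contradicts \eqref{neg2} and completes the induction.

\emph{Conclusion.} We use a standard criterion for total positivity \cite[Ch.~2]{Karlin}. Let $K$ be a smooth kernel on a product of open intervals with $\det[\partial_x^i\partial_y^jK]_{i,j=0}^d>0$ everywhere for $d=0,\dots,n-1$. Then $\det[K(x_i,y_j)]_{i,j=1}^m>0$ whenever $m\le n$, $x_1<\dots<x_m$ and $y_1<\dots<y_m$. Applied to $K(x,y)=q(\Lambda,x+y)$, this gives $q(\Lambda,\cdot)\in\mathcal H_n$. Multiplication by $e^{-\Lambda t}$ preserves $\mathcal H_n$, so the busy period density lies in $\mathcal H_n$.
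\end{proof}

For sources that are not identical, the case $n=2$ is Theorem \ref{main}(ii), and the completely monotone case is in \cite{Palmowski}. We do not know whether Theorem \ref{hankel} extends to such sources for $3\le n<\infty$.

\end{document}
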